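# Approximating Maximum Causal Entropy Correlated Equilibria with Many Agents and Long Horizons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predicting agents who play an unknown correlated equilibrium of a Markov game requires optimizing over history-dependent equilibria. In existing running-time bounds for such optimization, the horizon is raised to a power proportional to the number of agents. We remove this dependence for explicitly given games with observed actions and a mediator that remembers its recommendations. Our algorithm finds a sub-game perfect correlated equilibrium with regret at most $\epsilon$, on a total payoff scale of $[0,1]$, whose causal entropy or linear objective value is at least that of every exact equilibrium, up to any inverse-polynomial error. For fixed $\epsilon$ and any number of agents, it takes time polynomial in the horizon and the game size when every agent has at least two actions, and quasi-polynomial time in general. The result extends to discounted infinite-horizon games. For finite horizons, we also obtain a randomized predictor whose log-loss against every exact equilibrium is essentially at most the entropy of the computed one. Under the Exponential Time Hypothesis, both running-time exponents are essentially optimal for approximating the maximum entropy.

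**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory, Algorithms

**Keywords:** Markov games, correlated equilibria, causal entropy, approximation schemes

## 1. INTRODUCTION

An observer who knows a game, and knows only that its agents are jointly rational, faces many possible behaviors. Ziebart, Bagnell, and Dey [24] asked what this observer should predict in a Markov game. They proposed the maximum causal entropy correlated equilibrium (MCECE). They also identified the computational obstacle: a direct convex formulation has a variable for every history.

Restricting attention to Markovian strategies does not remove the obstacle, because the most entropic equilibrium can depend on history (Section 2.2). The standard alternative summarizes a history by the payoff promised to each agent. With $n$ agents this requires an $n$-dimensional grid. Rounding occurs at each of $T$ steps, so the grid must become finer as $T$ grows, and the cost is $(T/\epsilon)^{O(n)}$. The strongest general guarantee we know, due to Gan and Majumdar [9], has this form. For long horizons and many agents it is superpolynomial even in the size of the full payoff table.

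We show that this rounding error need not accumulate. We index continuations by short lists of agents and give each continuation a small entropy bonus. Rounding can then be made lossless in any one indexed direction. Its effect in the other directions is absorbed by the incentive constraints, and is not passed to earlier steps.

This has three consequences. First, it gives approximation schemes for the MCECE, and for every linear selection criterion, whose exponents do not depend on the horizon. Second, its dual gives a predictor with a worst-case log-loss guarantee. Third, together with matching lower bounds, it essentially determines the complexity of the entropy maximization problem at fixed incentive slack.

Section 3 states the guarantees, Section 4 presents the algorithms, and Section 5 gives the lower bounds. All proofs are in the appendix.

## 2. BACKGROUND

We fix the model and then describe the earlier methods on which we build. Logarithms are natural unless a base is shown.

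### 2.1 Games and Equilibria

**Definition 1.** *A **Markov game** has $n\ge2$ agents, finitely many states, an initial state $s^1$, finite joint action sets $A(s)=\prod_iA_i(s)$, transition probabilities $P(s'|s,a)$, and utility vectors $u(s,a)\in[0,1]^n$. At step $t\le T$ the agents receive $r^t(s,a)=\omega_tu(s,a)$, where $\omega_t\ge0$ and $\sum_t\omega_t=1$.*

The weights cover both averaging and discounting. All data are rational and listed explicitly. We write $N\ge2$ for the number of pairs $(s,a)$, put $\ell=\lceil\log_2N\rceil$, and write $L$ for the input length, with $T$ in unary.

**Definition 2.** *A **device** is a finite set of **modes**, each attached to a time and a state, with an initial mode. In mode $e$, which is public, a joint action $a\sim\pi_e$ is drawn and agent $i$ is privately told $a_i$. The agents play some $\tilde a$, and the next state $s'$ is drawn. Then $(a,\tilde a,s')$ becomes public, and the next mode is drawn from a distribution depending on $(e,a,\tilde a,s')$. Modes at time $T+1$ are terminal.*

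A **history device** is one whose modes are the histories of recommendations, actions, and states. Every history-dependent strategy profile, including those of [24], is represented by such a device.

Let $w_i(e)$ be agent $i$'s remaining payoff when everyone obeys. Let $b_i(e)$ be the most that $i$ can obtain by any plan of deviations while the others obey. For $v\in\{w,b\}$, define

$$\mathrm{Val}^v_i(e,a_i,c)=\sum_{a_{-i}}\pi_e(a)\Big(r^t_i(s,c,a_{-i})+\mathbb E\big[v_i(e')\mid e,a,\tilde a=(c,a_{-i})\big]\Big),$$

where $e'$ is the next mode. Both $w$ and $b$ vanish at terminal modes, and

$$w_i(e)=\sum_{a_i}\mathrm{Val}^w_i(e,a_i,a_i),\qquad b_i(e)=\sum_{a_i}\max_c\mathrm{Val}^b_i(e,a_i,c).\tag{1}$$

**Definition 3.** *A device is an **$\epsilon$-correlated equilibrium** ($\epsilon$-CE) if $b_i(e)\le w_i(e)+\epsilon$ for every agent and every mode. It is **$\tau$-obedient** if, for all $e,i,a_i,c$,*

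$$\mathrm{Val}^b_i(e,a_i,c)\le\mathrm{Val}^w_i(e,a_i,a_i)+\tau\,\pi_e(a_i).\tag{2}$$

These are sub-game perfect versions of Aumann's concept [5], since they also constrain modes reached only after deviations. The slack $\epsilon$ bounds the total gain from all future deviations. By Equation 1, the $0$-CE are exactly the $0$-obedient devices. We call them **exact CE**. Backward induction provides one from every time and state.

### 2.2 Entropy and Prediction

The **causal entropy** of obedient play under a device $\sigma$ is

$$H(\sigma)=\sum_tH(A^t\mid S^{1:t},A^{1:t-1}).$$

A **predictor** $Q$ sees states and past actions, but not modes. It may use private randomness. Its log-loss is

$$\mathrm{Loss}(\sigma,Q)=\mathbb E\sum_t-\log Q(A^t\mid S^{1:t},A^{1:t-1}).$$

Gibbs' inequality gives $\mathrm{Loss}(\sigma,Q)\ge H(\sigma)$. This inequality underlies the link between maximum entropy and minimax prediction [13, 21, 24].

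We optimize any objective of the form

$$J(\sigma)=\sum_t\Big(\mathbb E f_t(S^t,A^t)+\chi_t\,H(A^t\mid S^{1:t},A^{1:t-1})\Big),\tag{3}$$

where $f_t(s,a),\chi_t\in[0,1]$ are part of the input. This includes causal entropy. After rescaling, it also includes the utilitarian and dictatorial criteria of correlated Q-learning [11].

Let $Y_0(e)$ be the expected sum of $f_t(S^t,A^t)+\chi_tH(\pi_{e^t})$ from mode $e$ onward. Conditioning reduces entropy, so $Y_0\le J$ at the initial mode. Equality holds for history devices.

**LEMMA 4.** *Every device has a corresponding history device with the same distribution of obedient play. If the original is an $\epsilon$-CE, or is $\tau$-obedient, then so is the history device.*

History matters even with two steps. Suppose agent 1 chooses $a\in\{0,1\}$ for utility $a/2$. Then, in a fixed second state, an indifferent agent 2 chooses $a'\in\{0,1\}$ and gives agent 1 utility $a'$. The steps have equal weight.

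Every Markovian equilibrium has $a=1$, and hence entropy at most $\log2$. But drawing $a$ uniformly and setting $\Pr(a'=1\mid a)=3/4-a/2$ is an exact CE with larger entropy. Used as a predictor, every Markovian equilibrium has infinite loss against it. Thus the Markov property asserted in Lemma 12 of [24] does not hold for the maximum over history-dependent equilibria.

### 2.3 Value-Set Methods

Recursion on sets of continuation payoffs originates with Abreu, Pearce, and Stacchetti [2]. Judd, Yeltekin, and Conklin [15] approximate these sets by optimizing in finitely many directions. Murray and Gordon [19] and MacDermed and Isbell [17] apply value-set recursion to correlated equilibria.

Gan and Majumdar [9] compute an $\epsilon$-CE of a discounted game whose linear objective is at least the exact optimum minus $\zeta$. Their running time is polynomial in the game size and $(\epsilon\zeta(1-\gamma))^{-(n+1)}$. For turn-based games they obtain polynomial dependence on $n$, treating $\gamma$ as a constant. They also prove that approximation without incentive slack is NP-hard. We therefore use the same comparison between an approximate solution and an exact benchmark.

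Efficient algorithms are known for two-player turn-taking games [23] and principal-agent problems [10]. Anagnostides et al. [4] find one approximate equilibrium of the stronger, normal-form kind, also with a factor $(T/\epsilon)^{O(n)}$ in the running time.

Our analysis uses three established ideas: sparsification by sampling [3, 16], entropic smoothing [20], and the accumulation of incentive multipliers into welfare weights [18]. The new step combines them into a rounding procedure whose error does not grow with time.

## 3. APPROXIMATION GUARANTEES

For rational $\epsilon,\zeta\in(0,1]$, let

$$\Lambda=\min\big\{(2/\epsilon)^n,\ n^{\ell/\epsilon^2}\big\}.$$

This quantity depends on neither the horizon nor $\zeta$.

**THEOREM 5.** *Given a finite-horizon Markov game and an objective of the form (3), a deterministic algorithm computes in time $\mathrm{poly}(L,1/\zeta,\Lambda)$ an $\epsilon$-CE $\hat\sigma$ and a number $\hat J$ such that*

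$$J(\hat\sigma)\ \ge\ \hat J\ \ge\ J(\sigma)-\zeta$$

*for every $(\epsilon/8)$-obedient device $\sigma$, and in particular for every exact CE.*

If every agent has at least two actions at some common state, then $2^n\le N$. This gives the first part of the following corollary.

**COROLLARY 6.** *Let $\zeta=1/\mathrm{poly}(L)$. The running time is $L^{O(\log(2/\epsilon))}$ if every agent has at least two actions at some common state. It is $L^{O(\log n/\epsilon^2)}$ for all explicitly given games, including turn-based games.*

High entropy alone does not make an approximate optimizer a good predictor. We construct the predictor separately.

**THEOREM 7.** *In the setting of Theorem 5, let $J$ be causal entropy. There is a randomized online predictor $Q$, running in time $\mathrm{poly}(L,1/\zeta,\Lambda)$, such that*

$$\mathrm{Loss}(\sigma,Q)\le H(\hat\sigma)+\zeta$$

*for every $(\epsilon/8)$-obedient device $\sigma$. Consequently,*

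$$\sup_{\sigma\text{ exact CE}}\mathrm{Loss}(\sigma,Q)\ \le\ \inf_{Q'}\ \sup_{\sigma\ \epsilon\text{-CE}}\mathrm{Loss}(\sigma,Q')+\zeta.$$

Here $\zeta$ is the excess loss over the whole action sequence. The two outputs certify each other: $Q$ bounds the entropy of every exact equilibrium, and $\hat\sigma$ is a nearly rational behavior against which no predictor has loss below $H(\hat\sigma)$.

For infinite-horizon games, we use weights $(1-\gamma)\gamma^{t-1}$ and allow countably many modes. The weights restart at each mode, so the regret bound is equally strong at all times. The objective has $f_t=(1-\gamma)\gamma^{t-1}f$ and $\chi_t=(1-\gamma)\gamma^{t-1}\chi$, with $f(s,a),\chi\in[0,1]$.

**THEOREM 8.** *For an explicitly given discounted Markov game, a deterministic algorithm computes in time $\mathrm{poly}(L,1/(1-\gamma),1/\zeta,\Lambda)$ an $\epsilon$-CE $\hat\sigma$ with finitely many modes such that $J(\hat\sigma)\ge J(\sigma)-\zeta$ for every exact CE $\sigma$.*

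Compared with [9], Theorem 8 removes both $1/(1-\gamma)$ and $1/\zeta$ from the quantity raised to the power $n$. It is also quasi-polynomial, at fixed $\epsilon$, however large $n$ is.

## 4. EQUILIBRIUM FINDING WITH SPARSE WEIGHTS

We use the parameters

$$\eta=\frac{\epsilon}{8\ell},\qquad K=\Big\lceil\frac{64\ell}{\epsilon^2}\Big\rceil,\qquad\beta=\Big\lceil\frac{48T}{\min(\epsilon,\zeta)}\Big\rceil^{-1},\qquad\Delta_t=2\beta(T+1-t).$$

Let $Z$ be the set of empirical distributions of lists of $K$ agents, with repetition allowed.

### 4.1 Lossless Rounding

Let $U$ be the $n\times N$ matrix with columns $u(s,a)$. The **occupancy** $\rho(e)\in\mathbb R^N_+$ of a mode records the expected remaining $\omega$-weight placed on each pair under obedience. Thus $w(e)=U\rho(e)$. All modes at a given time have the same total mass $|\rho|\le1$.

We extend $\rho$, $w$, and $Y_0$ linearly to lotteries $\xi$ over such modes. For $\lambda\in\mathbb R^n$, define

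$$F_\lambda(\xi)=\langle\lambda,w(\xi)\rangle+\eta\,\mathrm{Ent}(\rho(\xi)),\qquad\mathrm{Ent}(\rho)=\sum_k\rho_k\log\frac{|\rho|}{\rho_k}.$$

The bonus $\eta\,\mathrm{Ent}$ lies in $[0,\epsilon/8]$. It is distinct from the causal entropy in the objective, and we use it for linear objectives too.

Given $z\in Z$, $p\in[0,1]$, and a distribution $\nu$ over agents, define $z'\sim\mathrm{Res}(z,p,\nu)$ as follows. Each of the $K$ entries of $z$ is independently redrawn from $\nu$ with probability $p$. Then $z'\in Z$ and $\mathbb Ez'=(1-p)z+p\nu$.

**LEMMA 9.** *Let $M$ be a nonempty finite set of modes at one time, and let $y$ be a linear function of lotteries over $M$. Put $G(\lambda)=\max_\xi\{y(\xi)+F_\lambda(\xi)\}$. For $z'\sim\mathrm{Res}(z,p,\nu)$,*

$$\mathbb E\,G(z')\le G(\mathbb Ez')+\epsilon p/8.$$

The error is proportional to $p$. By duality, this yields a rounding statement with no error in direction $z$.

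**LEMMA 10.** *Let $M$ be as above and $v\in\mathbb R^n$. Suppose that for every $z\in Z$ some $e\in M$ has $F_z(e)\ge\langle z,v\rangle$. Then for every $z\in Z$ there is a lottery $\xi$ over $M$ with*

$$F_z(\xi)\ge\langle z,v\rangle\qquad\text{and}\qquad w_i(\xi)\ge v_i-\epsilon/4\quad\text{for all }i.$$

### 4.2 Value Iteration

We build a finite **menu** $M_t(s)$ of modes for each time and state. Given the menus at time $t+1$, a **plan** $x$ at $(t,s)$ consists of a distribution $\pi$ on $A(s)$ and numbers $x(a,e)\ge0$ satisfying

$$\sum_{e\in M_{t+1}(s')}x(a,e)=\pi(a)P(s'|s,a)\qquad\text{for all }a,s'.$$

A plan defines a mode, also denoted $x$, which recommends according to $\pi$.

- After obedience, it selects $e\in M_{t+1}(s')$ in proportion to $x(a,e)$, or arbitrarily if these numbers all vanish.
- After a deviation by agent $i$, it selects a mode of $M_{t+1}(s')$ minimizing $b_i$. If several agents deviate, it uses the least such $i$.

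Thus, for $c\ne a_i$,

$$\mathrm{Val}^b_i(x,a_i,c)=\sum_{a_{-i}}\pi(a)\,d_i(c,a_{-i}),$$

where

$$d_i(\tilde a)=r^t_i(s,\tilde a)+\sum_{s'}P(s'|s,\tilde a)\min_{e\in M_{t+1}(s')}b_i(e).$$

For $c\ne a_i$, define the linear functions

$$g_{i,a_i,c}(x)=\mathrm{Val}^b_i(x,a_i,c)-\mathrm{Val}^w_i(x,a_i,a_i)-\tfrac\epsilon2\pi(a_i),$$

and let $\mathrm{Viol}(x)$ be the sum of their positive parts.

Punishments must themselves be equilibria. We therefore optimize $n$ further objectives, $Y_i=-b_i$ for $i=1,\dots,n$. The functions $Y_0,\dots,Y_n$, $F_z$, and $-\mathrm{Viol}$ are all concave on the polytope of plans.

---
**Algorithm 1** Value iteration over sparse weights

1. Let each $M_{T+1}(s)$ contain one terminal mode. All other menus start empty.
2. For $t=T,\dots,1$, each state $s$, each $j\in\{0,\dots,n\}$, each $z\in Z$, and all $y,\theta\in\beta\mathbb Z\cap[-1,3T\ell]$:
   - Find a plan $x$ that maximizes $\min\{Y_j(x)-y,\ F_z(x)-\theta,\ \beta-\mathrm{Viol}(x)\}$ to within $\beta$.
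   - If $\mathrm{Viol}(x)\le2\beta$, add $x$ to $M_t(s)$.
3. Return all menus, starting from a mode of $M_1(s^1)$ that maximizes $Y_0$ to within $\beta$.

---

Only two scalars are discretized finely. The $n$-dimensional payoff vector is handled by the coarse set $Z$.

**LEMMA 11.** *(a) Every $e\in M_t(s)$ satisfies $b_i(e)\le w_i(e)+\epsilon/2+\Delta_t$ for all $i$.*

*(b) If a plan $x$ at $(t,s)$ has $\mathrm{Viol}(x)\le\beta$, then for every $j$ and $z$ some $e\in M_t(s)$ has $Y_j(e)\ge Y_j(x)-2\beta$ and $F_z(e)\ge F_z(x)-2\beta$.*

**LEMMA 12.** *Every menu is nonempty, and every $(t,s)$ with $t\le T$ has a plan with $\mathrm{Viol}=0$. Let $e^*$ be a mode at $(t,s)$ of an $(\epsilon/8)$-obedient device. For every $j$ and $z$, some $e\in M_t(s)$ satisfies*

$$Y_j(e)\ge Y_j(e^*)-\Delta_t\qquad\text{and}\qquad F_z(e)\ge\langle z,w(e^*)\rangle-\Delta_t.\tag{4}$$

The only loss in Equation 4 comes from $\beta$, which can be reduced at polynomial cost.

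### 4.3 Prediction

Let the objective be causal entropy. For $\alpha\ge0$, define

$$W_t(s,z,\alpha)=\max_{e\in M_t(s)}\{Y_0(e)+\alpha F_z(e)\}.$$

The predictor remembers a list $z$ and a scale $\alpha$. Their product is an unbiased estimate of the incentive multipliers accumulated along the observed history.

---
**Algorithm 2** Online prediction

Start with $\alpha=0$ and any $z\in Z$. At time $t$ in state $s$:

1. Let $\mathcal L(x,\mu)=Y_0(x)+\alpha F_z(x)-\sum\mu_{i,a_i,c}\,g_{i,a_i,c}(x)$ and $B=(T\ell+2\alpha)/\beta$. Find $\mu$, with entries in $[0,B]$, that minimizes $\max_x\mathcal L(x,\mu)$ to within $\beta$.
2. For each joint action $a$, put
$$m_i(a)=\sum_{c\ne a_i}\mu_{i,a_i,c},\qquad\alpha_a=\alpha+|m(a)|,\qquad D(a)=\sum_{i,\,c\ne a_i}\mu_{i,a_i,c}\,d_i(c,a_{-i}).$$
Let $z_a\sim\mathrm{Res}\big(z,|m(a)|/\alpha_a,\,m(a)/|m(a)|\big)$, with $z_a=z$ if $m(a)=0$.
3. Compute
$$C(a)=\langle\alpha z+m(a),r^t(s,a)\rangle-D(a)+\tfrac\epsilon4|m(a)|+\mathbb E_{s',z_a}W_{t+1}(s',z_a,\alpha_a).$$
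4. Predict a rational distribution $Q$ with $Q(a)\ge\exp(C(a)-\beta)/\sum_{a'}\exp C(a')$ for all $a$.
5. After observing $a$, sample $z_a$ and set $(z,\alpha)\leftarrow(z_a,\alpha_a)$.

---

## 5. LOWER BOUNDS

The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, no deterministic algorithm solves 3-SAT on $m$ variables in time $O(2^{c_0m})$ [14].

Let $\mathrm{GAP}_\epsilon$ be the following problem. Given a finite-horizon game with $\omega_t=1/T$ and an integer $H_0$, distinguish these two cases:

- Some exact CE has causal entropy at least $H_0+1$.
- Every $\epsilon$-CE has causal entropy at most $H_0$.

Theorem 5 solves this problem with $\zeta=1/2$.

**THEOREM 13.** *Assume ETH. The following hold for deterministic algorithms, even with deterministic transitions.*

*(a) There is $c>0$ such that, for every fixed $0<\epsilon\le1/32$, $\mathrm{GAP}_\epsilon$ cannot be solved in time $O(L^{c\log(1/\epsilon)})$ on games where every agent has at least two actions at every state.*

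*(b) There is a constant $\epsilon>0$ such that, for every $c>0$, $\mathrm{GAP}_\epsilon$ cannot be solved in time $L^{O((\log L)^{1-c})}$ on turn-based games.*

Part (a) matches the first exponent of Corollary 6 up to a constant factor. Part (b) shows that quasi-polynomial time is necessary in general. The reductions borrow variable grouping [22] and the square-root blocks of birthday repetition [1, 6]. They also need a martingale argument, because a device can change its promises as play proceeds.

## 6. CONCLUSIONS

Predicting jointly rational agents requires attention to history, but a short summary suffices. Up to incentive slack $\epsilon$, the predictor needs the time, the state, one scalar, and a list of $O(\log N/\epsilon^2)$ agents. The same sparse weights give approximation schemes for optimal sub-game perfect correlated equilibria, with exponents that are essentially optimal under ETH.

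Our results assume explicit payoff tables and observed actions. Succinct games and games with persistent private information are not covered. The lower bounds concern the optimal value, and leave open whether a predictor that supplies no estimate of its own loss can be computed faster.

## APPENDIX

## A. PROOFS OF THEOREMS

**LEMMA 4** *(Proof).* Associate with each history $h$ a distribution $\phi_h$ over modes, starting from the initial mode. Recommend according to $\pi_h=\sum_e\phi_h(e)\pi_e$. After $(a,\tilde a,s')$, condition $\phi_h$ on recommendation $a$ and apply the original mode transition. Skip the conditioning if $\pi_h(a)=0$. This preserves the distribution of obedient play.

Backward induction in Equation 1 shows that $w$ and $\mathrm{Val}^w$ at $h$ equal their $\phi_h$-averages. It also shows that $b$ and $\mathrm{Val}^b$ are at most their $\phi_h$-averages, because the maximum is convex. Averaging the inequalities of Definition 3 proves the claim. In discounted games, the same comparisons follow by truncating payoffs and taking limits. □

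**LEMMA 9** *(Proof).* On vectors of a fixed mass at most one, Ent is 1-strongly concave in $\|\cdot\|_1$. Indeed, its second derivative along a direction $h$ with zero sum is $-\sum_kh_k^2/\rho_k\le-\|h\|_1^2$ by Cauchy–Schwarz. The property extends to the boundary by continuity.

Let $\xi_\lambda$ attain $G(\lambda)$. For every $\xi$, strong concavity gives

$$y(\xi)+F_\lambda(\xi)\le G(\lambda)-\tfrac\eta2\|\rho(\xi)-\rho(\xi_\lambda)\|_1^2.$$

Add $\langle V,U\rho(\xi)\rangle$ to both sides and maximize over $\xi$. For every $V\in\mathbb R^n$, this yields

$$G(\lambda+V)\le G(\lambda)+\langle V,w(\xi_\lambda)\rangle+\frac{\|U^\top V\|_\infty^2}{2\eta}.\tag{5}$$

Let $I_k$ be the $k$th entry after resampling, let $\mathbf 1_i$ denote a unit vector, and put $V_k=(\mathbf 1_{I_k}-\mathbb E\mathbf 1_{I_k})/K$. The $V_k$ are independent, have mean zero, and sum to $z'-\mathbb Ez'$.

Since $U$ has entries in $[0,1]$, we always have $\|U^\top V_k\|_\infty\le1/K$. When entry $k$ is not redrawn, the bound improves to $p/K$. Hence $\mathbb E\|U^\top V_k\|_\infty^2\le2p/K^2$.

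Starting at $\mathbb Ez'$, add the $V_k$ one at a time and apply Equation 5. The linear terms have mean zero. The remaining terms total at most $p/(\eta K)\le\epsilon p/8$ in expectation. □

**LEMMA 10** *(Proof).* Fix $z$ and consider the continuous concave functions

$$\varphi_0(\xi)=F_z(\xi)-\langle z,v\rangle,\qquad\varphi_i(\xi)=F_{\mathbf 1_i}(\xi)-v_i+\epsilon/8\quad(1\le i\le n).$$

Any convex combination of them has weights $(1-p,p\nu)$ for some $p$ and $\nu$. It equals

$$F_\lambda(\xi)-\langle\lambda,v\rangle+\epsilon p/8,\qquad\lambda=(1-p)z+p\nu.$$

By Lemma 9 with $y=0$, its maximum over $\xi$ is at least $\mathbb E[G(z')-\langle z',v\rangle]$. This is nonnegative by hypothesis.

The minimax theorem therefore gives one lottery at which all $n+1$ functions are nonnegative. Finally, $F_{\mathbf 1_i}(\xi)\le w_i(\xi)+\epsilon/8$. □

**LEMMA 11** *(Proof).* (a) We use backward induction. The claim holds at terminal modes. For a stored plan $x$, the induction hypothesis gives

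$$\mathrm{Val}^b_i(x,a_i,a_i)\le\mathrm{Val}^w_i(x,a_i,a_i)+(\epsilon/2+\Delta_{t+1})\pi(a_i).$$

For $c\ne a_i$, the definition of $g$ gives

$$\mathrm{Val}^b_i(x,a_i,c)=\mathrm{Val}^w_i(x,a_i,a_i)+(\epsilon/2)\pi(a_i)+g_{i,a_i,c}(x).$$

Maximize over $c$ and sum over $a_i$. Then

$$b_i(x)-w_i(x)\le\epsilon/2+\Delta_{t+1}+\mathrm{Viol}(x)\le\epsilon/2+\Delta_t.$$

(b) Round $Y_j(x)$ and $F_z(x)$ down to multiples $y$ and $\theta$ of $\beta$. Both lie in the range used by Algorithm 1. The corresponding program has value at least zero. At the plan found by the algorithm, each of its three terms is therefore at least $-\beta$. That plan is stored and has the required values. □

**LEMMA 12** *(Proof).* We use backward induction. At time $T+1$, take $e=e^*$. Assume the lemma at time $t+1$, write $\Delta=\Delta_{t+1}$, and fix $e^*,j,z$. Let $\pi=\pi_{e^*}$.

*Punishments.* Let $e'$ be any mode of the given device at $(t+1,s')$. The induction hypothesis for objective $Y_i$ gives $\min_{e\in M_{t+1}(s')}b_i(e)\le b_i(e')+\Delta$. Together with Equation 2, this shows that for $c\ne a_i$,

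$$\begin{aligned}\sum_{a_{-i}}\pi(a)d_i(c,a_{-i})&\le\mathrm{Val}^b_i(e^*,a_i,c)+\Delta\pi(a_i)\\&\le\mathrm{Val}^w_i(e^*,a_i,a_i)+(\epsilon/8+\Delta)\pi(a_i).\end{aligned}\tag{6}$$

*Continuations.* For each such $e'$, put

$$M=\{e\in M_{t+1}(s'):Y_j(e)\ge Y_j(e')-\Delta\}.$$

By the induction hypothesis, Lemma 10 applies to $M$ with $v_i=w_i(e')-\Delta$. We obtain a lottery $\xi_{e'}$ over $M$ with

$$F_z(\xi_{e'})\ge\langle z,w(e')\rangle-\Delta,\qquad w_i(\xi_{e'})\ge w_i(e')-\Delta-\epsilon/4\quad\text{for all }i.\tag{7}$$

Let $x$ be the plan that recommends according to $\pi$ and, after obedience, draws $e'$ as $e^*$ would and then draws the next mode from $\xi_{e'}$.

*Incentives.* Equations 6 and 7 give

$$g_{i,a_i,c}(x)\le\big(\epsilon/8+2\Delta+\epsilon/4-\epsilon/2\big)\pi(a_i)\le0,$$

since $\Delta\le\epsilon/24$. Thus $\mathrm{Viol}(x)=0$.

*Objective.* If $j=0$, the immediate terms of $Y_0(x)$ and $Y_0(e^*)$ agree, and each continuation loses at most $\Delta$. If $j=i\ge1$, then

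$$\mathrm{Val}^b_i(x,a_i,c)\le\mathrm{Val}^b_i(e^*,a_i,c)+\Delta\pi(a_i)\qquad\text{for all }c.$$

For $c=a_i$ this follows from the definition of $M$, and otherwise from Equation 6. In both cases, $Y_j(x)\ge Y_j(e^*)-\Delta$.

*Score.* Ent is nonnegative, concave, and positively homogeneous, and hence superadditive. The occupancy of $x$ is its immediate occupancy plus $\mathbb E\rho(\xi_{e'})$. Therefore

$$F_z(x)\ge\mathbb E\big[\langle z,r^t(s,a)\rangle+F_z(\xi_{e'})\big].\tag{8}$$

By Equation 7, the right side is at least $\langle z,w(e^*)\rangle-\Delta$.

Lemma 11(b) now gives Equation 4. An exact CE exists from every $(t,s)$, so the construction also gives a plan with zero violation and a nonempty menu at every $(t,s)$. □

**THEOREM 5** *(Proof).* Lemma 11(a) shows that the output is an $\epsilon$-CE. By Lemma 4, we may take the benchmark $\sigma$ to be a history device, so its initial mode has $Y_0=J(\sigma)$. By Lemma 12, the returned mode $\hat e$ satisfies

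$$J(\hat\sigma)\ge Y_0(\hat e)\ge J(\sigma)-\Delta_1-\beta.$$

Let $\hat J$ be a rational lower estimate of $Y_0(\hat e)$ with error at most $\beta$. Since $\Delta_1+2\beta\le\zeta$, the stated inequalities hold.

For the running time, first note that $|Z|\le n^K$. The binomial theorem also gives

$$|Z|\le\binom{n+K}{n}\le\epsilon^{-2n}(1+\epsilon^2)^{n+K}\le(2/\epsilon^2)^n\exp(\epsilon^2K)=(2/\epsilon^2)^nN^{O(1)}.$$

Since $\Lambda\ge1/\epsilon$, the number of programs and their dimensions are polynomial in $L$, $1/\zeta$, and $\Lambda$.

Each program maximizes a concave function over an explicit rational polytope. The function is built from linear functions, minima, and entropies. It can be evaluated to any precision in polynomial time, and it is Hölder continuous with exponent $1/2$ and a polynomially bounded constant. The ellipsoid method [12] therefore solves it to accuracy $\beta/2$ in polynomial time.

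At a further cost of $\beta/2$, we round $\pi$ and the conditional next-mode distributions to one fixed denominator of polynomial bit length. The common denominator of all $\rho$, $w$, and $b$ then gains only polynomially many bits per step. In particular, the test on Viol can be performed exactly. □

**THEOREM 7** *(Proof).* Fix a step of Algorithm 2, with current values $(t,s,z,\alpha)$.

*The multiplier problem.* Minimizing $\mathcal L(x,\mu)$ over the box gives $Y_0(x)+\alpha F_z(x)-B\,\mathrm{Viol}(x)$. The first two terms have sum in $[0,T\ell+2\alpha]$, and some plan has zero violation. A maximizer of this penalized function therefore has $\mathrm{Viol}\le\beta$. By Lemma 11(b) and the minimax theorem, the chosen $\mu$ satisfies

$$\max_x\mathcal L(x,\mu)\le W_t(s,z,\alpha)+3\beta(1+\alpha).\tag{9}$$

*The normalizing constant.* We claim that for each $a$ and $s'$, some lottery $\xi$ over $M_{t+1}(s')$ satisfies

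$$Y_0(\xi)+\alpha F_z(\xi)+\langle m(a),w(\xi)\rangle\ge\mathbb E_{z_a}W_{t+1}(s',z_a,\alpha_a)-\tfrac\epsilon4|m(a)|.\tag{10}$$

If $m(a)=0$, use a mode attaining $W_{t+1}$. Otherwise put $\lambda=\mathbb Ez_a=(\alpha z+m(a))/\alpha_a$ and apply Lemma 9 with $y=Y_0/\alpha_a$. This gives a lottery with

$$Y_0(\xi)+\alpha_aF_\lambda(\xi)\ge\mathbb E_{z_a}W_{t+1}(s',z_a,\alpha_a)-\tfrac\epsilon8|m(a)|.$$

The bound on the entropy bonus gives $\alpha_aF_\lambda(\xi)\le\alpha F_z(\xi)+\langle m(a),w(\xi)\rangle+\frac\epsilon8|m(a)|$. Equation 10 follows.

Combine these lotteries with any $\pi$ to form a plan $x$. Expanding $g$, using superadditivity as in Equation 8, and applying Equation 10, we get

$$\mathcal L(x,\mu)\ge H(\pi)+\sum_a\pi(a)C(a).$$

The maximum of the right side over $\pi$ is $\log\sum_a\exp C(a)$. Equation 9 and the choice of $Q$ now give

$$-\log Q(a)\le W_t(s,z,\alpha)+4\beta(1+\alpha)-C(a).\tag{11}$$

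*The total loss.* Put $\Gamma_t=4\beta(T+1-t)$. For a mode $e^*$ of an $(\epsilon/8)$-obedient device at $(t,s)$, let $\mathrm{Loss}_t(e^*,z,\alpha)$ be the predictor's expected remaining loss. We prove by backward induction that

$$\mathrm{Loss}_t(e^*,z,\alpha)+\alpha\langle z,w(e^*)\rangle\le W_t(s,z,\alpha)+\Gamma_t(1+\alpha).\tag{12}$$

At time $T+1$ all terms vanish. Given $a$, the predictor's draw $z_a$ is independent of the device's next mode $e'$, and $\alpha_a\mathbb Ez_a=\alpha z+m(a)$. By induction, the expected loss after step $t$, given $a$, is at most

$$\mathbb EW_{t+1}(s',z_a,\alpha_a)+\Gamma_{t+1}(1+\alpha+|m(a)|)-\langle\alpha z+m(a),\mathbb E[w(e')\mid a]\rangle.$$

Add Equation 11 and average over $a\sim\pi_{e^*}$. The left side of Equation 12 exceeds its right side by at most

$$\mathbb E\big[D(a)-\langle m(a),r^t(s,a)+w(e')\rangle\big]-(\epsilon/4-\Gamma_{t+1})\,\mathbb E|m(a)|.$$

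Multiplying Equation 6 by $\mu_{i,a_i,c}$ and summing bounds the first expectation by $(\epsilon/8+\Delta_{t+1})\mathbb E|m(a)|$. Since $\Delta_{t+1}+\Gamma_{t+1}\le6\beta T\le\epsilon/8$, Equation 12 follows.

At the initial mode $\alpha=0$, so

$$\mathrm{Loss}(\sigma,Q)\le\max_{e\in M_1(s^1)}Y_0(e)+\Gamma_1\le H(\hat\sigma)+\beta+\Gamma_1\le H(\hat\sigma)+\zeta.$$

The second claim follows because every predictor has loss at least $H(\hat\sigma)$ against the $\epsilon$-CE $\hat\sigma$.

*Running time.* The function $\max_x\mathcal L(x,\mu)$ is convex in $\mu$ and can be evaluated by concave maximization. It can therefore be minimized to the required accuracy in polynomial time [12]. Since $|g_{i,a_i,c}|\le2$, the multipliers can be taken on a fixed inverse-polynomial grid.

The number $1+\alpha$ grows by at most a polynomial factor per step, so its bit length stays polynomial. The distribution of $z_a$ is computed by dynamic programming over the $K$ entries, using at most $(K+1)|Z|$ partial multisets. For step 4, mix the normalized exponential weights with a $\beta/2$ share of the uniform distribution and round. □

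**THEOREM 8** *(Proof).* We obtain regret $8\epsilon$ and objective error $6\zeta$. Rescaling the parameters then proves the theorem.

For each agent $i$, add a passive agent with one action and utility $1-u_i$. Lower bounds on all initial payoffs then give two-sided bounds. Let $T$ be the least integer with $\kappa=\gamma^T\le1/2$. Then $T\le\lceil1/(1-\gamma)\rceil$, and $\gamma^{t-1}>1/2$ for all $t\le T$.

*Promises.* Construct a set $\mathcal N$ of distributions over pairs such that every distribution $\rho^*$ has some $\rho\in\mathcal N$ with $\|U\rho-U\rho^*\|_\infty\le\epsilon/16$. By Hoeffding's inequality, the empirical distributions of $O(\log n/\epsilon^2)$ pairs suffice. Alternatively, use linear programming to select one distribution for each feasible cell of an $(\epsilon/16)$-grid in payoff space. The smaller construction has size $\Lambda^{O(1)}$.

A *promise* is a triple $(s,\rho,y)$ with $\rho\in\mathcal N$ and $y\in\zeta\mathbb Z\cap[0,2+\ell]$. Given a set $\mathcal P$ with at least one promise at each state, consider the first $T$ steps of the discounted game, with their original weights. Let the terminal modes be the promises in $\mathcal P$, with occupancy $\kappa\rho$, payoffs $w=b=\kappa U\rho$, and $Y_0=\kappa y$.

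Run Algorithm 1 with these terminal menus. Lemmas 9–12 hold with the same proofs. Modes at time $t$ have common mass $\gamma^{t-1}\le1$, all values remain in the range of the grid, and each terminal mode represents itself in the base case of Lemma 12.

Compute rational lower estimates $\hat Y_0$ of $Y_0$ with error at most $\zeta$. Call $(s,\rho,y)$ *supported* if some lottery $\xi$ over $M_1(s)$ satisfies

$$\|w(\xi)-U\rho\|_\infty\le\epsilon,\qquad\hat Y_0(\xi)\ge y-3\zeta.\tag{13}$$

This is a linear feasibility problem. Start with all promises, delete the unsupported ones, and repeat the whole computation until none is deleted. The number of repetitions is at most the initial number of promises.

*Exact equilibria survive.* To each exact history CE $\sigma$ starting at $s$, assign a promise with $\|U\rho-w(\sigma)\|_\infty\le\epsilon/16$ and with $y$ equal to $J(\sigma)$ rounded up. We show that no assigned promise is ever deleted.

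Suppose all assigned promises are still present. Cut $\sigma$ after $T$ steps and replace each continuation by its assigned promise. This changes each $w_i$ and $b_i$ by at most $\epsilon/16$, so the resulting finite device is $(\epsilon/8)$-obedient. Its initial mode $e^*$ has $Y_0(e^*)\ge y-\zeta$ and $\|w(e^*)-U\rho\|_\infty\le\epsilon/8$.

By Lemma 12, we can apply Lemma 10 to the modes of $M_1(s)$ with $Y_0\ge Y_0(e^*)-\Delta_1$. This gives a lottery with $Y_0(\xi)\ge y-2\zeta$ and $w_i(\xi)\ge w_i(e^*)-\epsilon/2$ for every agent, including the passive ones. It satisfies Equation 13.

Exact equilibria exist from every state [8], so every state always retains a promise.

*The output.* When deletion stops, replace each terminal promise by its supporting lottery. This defines an infinite-horizon device with finitely many modes. Write $\bar w,\bar b,\bar Y_0$ for its true normalized values. At a promise, these are averaged over the supporting lottery.

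Over all promises and agents, let $E_w,E_b,E_Y$ be the maxima of $|\bar w_i-(U\rho)_i|$, $(\bar b_i-(U\rho)_i)_+$, and $(y-\bar Y_0)_+$, respectively. Equation 13 and Lemma 11(a) give

$$E_w\le\epsilon+\kappa E_w,\qquad E_b\le2\epsilon+\kappa E_b,\qquad E_Y\le3\zeta+\kappa E_Y.$$

Thus $E_w\le2\epsilon$, $E_b\le4\epsilon$, and $E_Y\le6\zeta$. At any mode in step $t$ of a block,

$$\gamma^{t-1}(\bar b_i-\bar w_i)\le\epsilon+\kappa(E_w+E_b)\le4\epsilon.$$

The device is therefore an $8\epsilon$-CE.

Take the promise at $s^1$ with largest $y$. By Lemma 4 and survival of the assigned promises, $y\ge J(\sigma)$ for every exact CE $\sigma$. Start from the mode of its lottery with largest $\hat Y_0$. Then $J(\hat\sigma)\ge\bar Y_0\ge y-3\zeta-\kappa E_Y\ge y-6\zeta$. □

**THEOREM 13** *(Proof).* We pass through an intermediate problem. A *threshold instance* lists vectors in $[0,1]^n$, with convex hull $\mathcal V$, and $q$ clauses. Each clause is a set of literals $(i,\theta)$ with $\theta\in[0,1]$.

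- It is a YES instance if some $v\in\mathcal V$ satisfies $v_i\ge\theta$ for a literal of every clause.
- It is a NO instance with gap $\delta$ if no $v\in\mathcal V$ satisfies $v_i\ge\theta-\delta$ for a literal of every clause.

We may delete every literal that no listed vector satisfies, since this preserves both cases. An empty clause then settles the instance.

*From thresholds to games.* Use agents $1,\dots,n$ and a chooser whose utility is always zero. There are $R=\lceil16n/\delta^2\rceil$ rounds, each presenting all clauses in order. For each clause, the chooser names a literal $(i,\theta)$, and agent $i$ then passes or quits. If nobody quits in any round, the chooser selects a listed vector.

This phase lasts $T_0=2qR+1$ steps and gives no utility. After a quit, play idles until the phase ends. Play then enters an absorbing state.

- After a quit at $(i,\theta)$, its utility vector is $\theta\mathbf 1_i$ and nobody has a choice.
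- Otherwise, its utility vector is the selected vector and the chooser has two irrelevant actions.

The absorbing phase lasts $T_1=4T_0\ell$ steps. Its length does not affect $N$ or $\ell$. Its total weight is $\phi=T_1/(T_0+T_1)\ge1/2$.

In a YES instance with witness $v$, recommend satisfied literals and passing. Select the final vector with mean $v$, and randomize uniformly in the absorbing phase. After any deviation, switch to an exact CE. A quitter receives $\phi\theta\le\phi v_i$, so this device is an exact CE. Its entropy is at least $T_1\log2$.

Now consider an $\epsilon$-CE in a NO instance, with $\epsilon\le\delta/4$. Under obedience, $X_t=w(e^t)/\phi$ is a martingale in $[0,1]^n$ for $t\le T_0+1$. Every possible absorbing utility vector is coordinatewise at most some point of $\mathcal V$, so the same holds for $X_t$. Whenever agent $i$ faces literal $(i,\theta)$, the option to quit forces

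$$X_{t,i}\ge\theta-\epsilon/\phi\ge\theta-\delta/2.$$

Let $t_k$ be the start of round $k$. Since the instance is NO, some clause has $X_{t_k,i}<\theta-\delta$ for all its literals. Let $t'$ be the scheduled pass-or-quit time for the first such clause in this round. It is determined at time $t_k$. If nobody ever quits, then $\|X_{t'}-X_{t_k}\|_2>\delta/2$.

Writing $p$ for the probability that nobody quits, orthogonality of martingale increments gives

$$\mathbb E\|X_{t_{k+1}}-X_{t_k}\|_2^2\ \ge\ \mathbb E\|X_{t'}-X_{t_k}\|_2^2\ \ge\ p\delta^2/4.$$

The left sides sum to at most $n$, so $p\le1/4$. The entropy is therefore at most

$$\mathbb E\sum_t\log|A(S^t)|\le T_0\log N+pT_1\log2\le\tfrac12T_1\log2.$$

The two entropy bounds differ by more than 2, so a suitable integer $H_0$ exists.

The game is turn-based, has deterministic transitions, and has size polynomial in the instance size and $1/\delta$. We can also give every agent an additional irrelevant binary choice at every state. This multiplies $N$ by $2^{n+1}$ and adds $T(n+1)\log2$ to both entropy bounds.

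*Part (a).* Let $D=2^d$ be the largest power of two with $D\le1/(16\epsilon)$, and put $\delta=1/(4D)\ge4\epsilon$. Split the $m$ variables of a 3-CNF formula into $k=\lceil m/d\rceil$ blocks of size $d$, padding if necessary. Identify the assignments of each block with $\{0,\dots,D-1\}$.

Take $\mathcal V=\{(x,1-x):x\in[0,1]^k\}$, listed by its $2^k$ vertices. Consider each clause of the formula and each assignment $(c_j)$ to its at most three blocks that falsifies it. Create a threshold clause containing, for each of those blocks, the literals

$$x_j\ge(c_j+1)/D\quad\text{if }c_j<D-1,\qquad x_j\le(c_j-1)/D\quad\text{if }c_j>0.$$

The second kind is a lower bound on the coordinate $1-x_j$.

A satisfying assignment, divided by $D$, is a YES witness. If the formula is unsatisfiable, take any $x$ and round each $Dx_j$ to the nearest element of $\{0,\dots,D-1\}$. The rounded assignment falsifies some clause. Every literal of the corresponding threshold clause then fails by at least $1/(2D)>\delta$.

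With the irrelevant binary choices added, the game has size $2^{O(k)}\mathrm{poly}(m,D)$, where the constant in $O(k)$ is absolute. Also $\log_2(1/\epsilon)\le d+5\le6d$. For fixed $\epsilon$, an algorithm running in time $O(L^{c\log(1/\epsilon)})$ would solve 3-SAT in time $2^{O(cm)}\mathrm{poly}(m)$. For a sufficiently small absolute constant $c$, this contradicts ETH.

*Part (b).* By the sparsification lemma [14], ETH excludes time $2^{o(m)}$ for 3-CNF formulas of total size $m$. We use Dinur's near-linear PCP theorem with its degree reduction [7]. It gives constants $D$ and $\psi>0$, a fixed alphabet $\Sigma$, and a polynomial-time reduction with the following properties:

- The output is a graph of maximum degree $D$, with a binary constraint on each edge. After padding, it has $k^2\le m\,\mathrm{polylog}\,m$ vertices.
- If the formula is satisfiable, some $\Sigma$-labeling satisfies every edge.
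- Otherwise, every labeling violates at least $\psi k^2$ edges.

Split the vertices into $k$ blocks of size $k$. Greedily color the edges with at most $2Dk$ colors so that no block meets two edges of the same color.

An *item* is a block together with a labeling of it. Each agent corresponds to a set of items. For each item, we list the vector indicating which of these sets contain it. A literal thus places a lower bound on the probability of a set under a distribution $\xi$ over items. We use two kinds of clauses, with one agent for each set that appears.

1. For each set $I$ of blocks, a one-literal clause requires probability at least $|I|/k$ on the items from $I$.
2. For each color, a clause has one literal for each labeling of that color's endpoints that satisfies all its edges. The literal requires probability one on the items agreeing with that labeling.

Each color has at most $k$ edges, so the instance has size $2^{O(k)}$. If a satisfying labeling exists, the uniform distribution on its $k$ restrictions is a YES witness.

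Conversely, suppose $\xi$ meets every clause to within $\delta=\psi/(5D)$. By the first kind of clause, its distribution of blocks is within total variation distance $\delta$ of uniform. Make that marginal uniform while preserving the conditional distributions, choosing them arbitrarily where undefined. This changes the probability of every set by at most $\delta$.

Now draw one item from each block's conditional distribution. For each color, fix a literal that $\xi$ meets to within $\delta$. The expected number of blocks disagreeing with its labeling is at most $2\delta k$. Every violated edge of that color meets such a block, and each block meets at most one edge of that color. The expected total number of violated edges is therefore at most

$$2Dk\cdot2\delta k<\psi k^2.$$

So the formula is satisfiable. Unsatisfiable formulas therefore give NO instances with the constant gap $\delta$.

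Take $\epsilon=\delta/4$. The resulting turn-based game has $L=2^{O(k)}$. An algorithm running in time $L^{O((\log L)^{1-c})}$, where we may assume $c<1$, would decide the formula in time $2^{O(k^{2-c})}=2^{o(m)}$. This contradicts ETH. □
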